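# Sharp Asymptotic Bounds on Conditional Alphas from Noisy High-Frequency Data with Application to Testing the Conditional CAPM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how much high-frequency prices reveal about the alphas of stocks with diffusive betas. Efficient prices are continuous, the number of stocks is fixed, and prices are recorded $m$ times a day, with no noise in the market index. We first construct a data-driven market-neutral hedge that allows for stochastic volatility and autocorrelated microstructure noise. Then, for a class of Markov diffusion models with conditionally Gaussian noise, we construct rival models that have different alphas and exactly the same law of observed prices over an infinite horizon. The two constructions determine the identified set of mean alphas at these models, to first order as $m\to\infty$. Suppose that rival models satisfy moment and continuity conditions and that the irregular part of their market premium has root mean square at most $S$. The set is then an ellipsoid of radius $Sm^{-1/8}$, whose shape is given by matrix geometric means of the covariances of beta shocks, residual returns, and noise. This radius lets the premium react to past noisy prices. Without noise, or with exogenous noise of known Gaussian law, the radius is $Sm^{-1/4}$. At the same models, the hedge is asymptotically optimal, and we find the threshold for alpha below which no test of the conditional CAPM has power, however long the sample.

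**Key words and phrases:** conditional CAPM, high-frequency financial data, market-neutral portfolio, partial identification, time-varying beta.

**JEL classification:** C14, C58, G12

## 1 Introduction

Market betas are measured to hedge market risk and to decide whether an asset earns more than its market exposure explains. That excess is its alpha, and the conditional capital asset pricing model (CAPM) states that it is zero. The statement is hard to test because investors act on information that the econometrician does not have (Hansen and Richard, 1987). Any unmeasured part of beta can covary with the market premium, and this covariance looks like alpha (Jagannathan and Wang, 1996).

High-frequency data seem to remove the difficulty, because they measure beta without conditioning variables (Barndorff-Nielsen and Shephard, 2004; Mykland and Zhang, 2006; Aït-Sahalia et al., 2020). Lewellen and Nagel (2006) used short-window regressions for this reason, and they bounded the covariance term by the product of two standard deviations. Boguth et al. (2011) showed that contemporaneous realized betas create a bias of their own and used lagged ones as instruments. Ang and Kristensen (2012) developed inference on long-run alphas for smooth betas. Aït-Sahalia et al. (2025) studied risk premia as the span and the sampling frequency both grow, and Hollstein et al. (2020) reported that high-frequency betas explain several anomalies.

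Our starting point is Oh, Kim, and Wang (2023). They estimated daily integrated betas at the rate $m^{-1/4}$ under autocorrelated noise, modeled their dynamics over long samples, and used the forecasts to form market-neutral portfolios. Their work raises two questions. How close to market neutral can a feasible portfolio be? And does the mean return of such a portfolio reveal alpha? To our knowledge, the literature above does not determine which alphas are compatible with a given law of high-frequency prices.

In this paper, we answer both questions for continuous prices, a fixed number of stocks, and an index observed without noise. Let $\sigma_t$ be the index volatility. Let $\Lambda_t$, $Q_t$, and $\Omega_t$ be the covariance of the beta shocks not explained by the index, the residual covariance, and the long-run noise covariance. With $\#$ denoting the matrix geometric mean, both answers are governed by

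$$
\Pi_t=\frac{\sqrt2}{\sigma_t}\,\Lambda_t\,\#\,(Q_t\,\#\,\Omega_t).
$$

Suppose that the data come from one of the Markov diffusion models of Definition 1, with alpha $\alpha_0$. Consider all rival models that satisfy our moment and continuity conditions and whose premium has an irregular part of root mean square at most $S$. We prove that the mean alphas of the rivals that reproduce the law of the data form the set

$$
\{\alpha:\ (\alpha-\alpha_0)^\top(\mathbb E\,\Pi_t)^{-1}(\alpha-\alpha_0)\le S^2m^{-1/4}\},
$$

up to a factor $1+o(1)$ in the radius. This set does not shrink with the number of days. Its size reflects that rivals may let the premium depend on past transaction prices. If the noise must be exogenous with a known Gaussian law, we obtain a second ellipsoid, with radius of order $m^{-1/4}$.

The outer bound applies the inequality of Lewellen and Nagel (2006) to the error of a new hedge. The hedge uses exponential weights, which Foster and Nelson (1996) found optimal for rolling estimators without noise. It combines them with local likelihood weights of the kind used by Gloter and Jacod (2001), Reiß (2011), and Bibinger et al. (2014).

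The main step is to show that this bound is attained. We find an exact invariance: alpha, the covariation of beta with the index, and the premium can be changed together without changing the law of any observed price. A trade-off between measured timing and measured alpha was noted by Jagannathan and Korajczyk (1986). Offsetting a diffusion term by a score drift is familiar from time reversal (Haussmann and Pardoux, 1986). Building a process with given marginals goes back to Gyöngy (1986), and we follow Lacker et al. (2023) in using the superposition principle for this purpose. Our contribution is the invariance for alpha and the proof that its cost matches the outer bound.

Section 2 introduces the model and the hedge. Section 3 gives the equivalence theorem, the identified set, and the consequences for testing. Section 4 evaluates the formulas numerically, and Section 5 concludes. All proofs are in the Appendix.

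## 2 An efficient market-neutral hedge

### 2.1 Model setup

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\preceq$ for the order on symmetric matrices. For positive definite $A$ and $A'$, let

$$
A\#A'=A^{1/2}(A^{-1/2}A'A^{-1/2})^{1/2}A^{1/2}.
$$

This matrix is symmetric in $A$ and $A'$, and it is the positive definite solution $G$ of $GA^{-1}G=A'$.

Time is measured in days. Let $X_1\in\mathbb R$ and $X_2\in\mathbb R^d$ be the cumulative excess returns of the index and of $d$ stocks, starting at zero. The filtration $(\mathcal F_t)$ represents the investors' information. We use a multivariate version, without jumps, of the regression in Oh, Kim, and Wang (2023):

$$
dX_{1,t}=\mu_t\,dt+\sigma_t\,dB_t, \tag{2.1}
$$
$$
dX_{2,t}=\alpha_t\,dt+\beta_t\,dX_{1,t}+Q_t^{1/2}dW_t, \tag{2.2}
$$
$$
d\beta_t=b_t\,dt+\ell_t\,dX_{1,t}+\Lambda_t^{1/2}dZ_t. \tag{2.3}
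$$

Here $(B,W,Z)$ is a standard $(\mathcal F_t)$-Brownian motion of dimension $1+2d$, and all coefficients are progressively measurable. The conditional CAPM is the restriction $\alpha\equiv0$. At the times $t_i=i/m$, the econometrician observes

$$
Y_{1,i}=X_{1,t_i},\qquad Y_{2,i}=X_{2,t_i}+\epsilon_i,\qquad \epsilon_0=0. \tag{2.4}
$$

We treat two cases together. In the *noise-free case*, $\epsilon_i=0$ and $\Omega_t=0$. The *noisy case* is described next. Fix $L>1$ and $\gamma\in(0,1/2]$.

**Assumption 1.** In the noisy case, $\epsilon_i=\eta_i+\zeta_{i-1}-\zeta_i$ for $i\ge1$, where $\eta_i$ and $\zeta_i$ are $\mathcal F_{t_i}$-measurable, $\|\zeta_i\|_8\le L$ for $i\ge0$, and

$$
\mathbb E[\eta_i\mid\mathcal F_{t_i-}]=0,\qquad \mathbb E[\eta_i\eta_i^\top\mid\mathcal F_{t_i-}]=\Omega_{t_i},\qquad \mathbb E[|\eta_i|^8\mid\mathcal F_{t_i-}]\le L .
$$

Let $\mathcal K$ be the compact convex set of all $\theta=(\sigma^2,Q,\Lambda,\Omega,\ell)$ such that $|\ell|\le L$ and the eigenvalues of $\sigma^2,Q,\Lambda,\Omega$ lie in $[1/L,L]$. In the noise-free case, the coordinate $\Omega$ is set to zero instead.

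**Assumption 2.**

(a) The process $\Theta_t=(\sigma_t^2,Q_t,\Lambda_t,\Omega_t,\ell_t)$ is continuous and adapted, with values in $\mathcal K$. For $t\ge0$ and $0<u\le1$, we have $\mathbb E\sup_{t\le s\le t+u}|\Theta_s-\Theta_t|\le Lu^\gamma$.

(b) The $L^8$ norms of $\alpha_t,\beta_t,\mu_t$, and $b_t$ are at most $L$ for all $t$.

**Remark 1.** Assumption 1 is the martingale decomposition of Gordin (1969). It allows serial dependence and a stochastic noise scale, and $\Omega_t$ is the long-run covariance. It also says that investors see the transaction prices, so the coefficients in (2.1)–(2.3) may depend on them. This is weaker than the independence of the standardized noise from the efficient prices imposed by Oh, Kim, and Wang (2023). Corollary 1 covers exogenous noise. Since $\gamma$ may be small, Assumption 2 allows rough volatility.

We define a rate $h$ and an information matrix $J$ by

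$$
\begin{aligned}
&h=m^{-1/4}, &&J(\theta)=\tfrac12\sigma^2(Q\#\Omega)^{-1} &&\text{in the noisy case},\\
&h=m^{-1/2}, &&J(\theta)=\sigma^2Q^{-1} &&\text{in the noise-free case}.
\end{aligned}
$$

In both cases, let

$$
\Pi(\theta)=\Lambda\#J(\theta)^{-1},\qquad\text{so that}\qquad \Pi J\Pi=\Lambda, \tag{2.5}
$$

and write $\Pi_t=\Pi(\Theta_t)$.

### 2.2 Construction of the hedge

A hedge ratio $\phi_t$ must be a function of the observations made up to time $t$. The hedged stocks then keep the market exposure $\beta_t-\phi_t$. We construct the ratio in three steps, using

$$
k=\lceil mh/\log m\rceil,\qquad \delta=k/m,\qquad \varsigma=\delta\lceil h^{1/2}/\delta\rceil,\qquad \tau=\varsigma\lceil h^{1/4}/\varsigma\rceil .
$$

Multiples of $\delta$ divide time into *blocks*, and multiples of $\tau$ divide it into *windows*.

First, we estimate beta on a block $[s,s+\delta]$ by generalized least squares. Let $x\in\mathbb R^k$ contain its index returns, let $y\in\mathbb R^{kd}$ stack its observed stock returns, and put $\mathsf X=x\otimes I_d$. Let $\mathsf T$ be the $k\times k$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. For $\theta\in\mathcal K$, define

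$$
\mathsf V=m^{-1}I_k\otimes Q+\mathsf T\otimes\Omega,\qquad H=\mathsf X^\top\mathsf V^{-1}\mathsf X,\qquad 
\hat\beta_s(\theta)=H^{-1}\mathsf X^\top\mathsf V^{-1}y\;\mathbf 1_{\mathcal A}. \tag{2.6}
$$

Here $\mathcal A=\{H\succeq(2Lm)^{-1}\operatorname{tr}_*\mathsf V^{-1}\}$, and $\operatorname{tr}_*$ denotes the sum of the diagonal $d\times d$ submatrices.

Second, at the start $T\ge\tau$ of each window, we estimate $\Theta_T$ from the previous window. Fix any $\theta_*\in\mathcal K$. Let $\bar Y_s$ be the average of the $k$ observations of $Y_2$ in $(s,s+\delta]$, and stack $\tilde A_s=(X_{1,s},\bar Y_s,\hat\beta_s(\theta_*))$. Let $\hat\Gamma$ be the average of

$$
\varsigma^{-1}(\tilde A_{s+\varsigma}-\tilde A_s)(\tilde A_{s+\varsigma}-\tilde A_s)^\top,\qquad s=T-\tau,\ T-\tau+\varsigma,\ \dots,\ T-2\varsigma .
$$

Partition $\hat\Gamma$ according to the three parts of $\tilde A_s$, and set

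$$
\hat\sigma^2=\hat\Gamma_{11},\quad 
\hat Q=\hat\Gamma_{22}-\frac{\hat\Gamma_{21}\hat\Gamma_{12}}{\hat\Gamma_{11}},\quad 
\hat\Lambda=\hat\Gamma_{33}-\frac{\hat\Gamma_{31}\hat\Gamma_{13}}{\hat\Gamma_{11}},\quad 
\hat\ell=\frac{\hat\Gamma_{31}}{\hat\Gamma_{11}}. \tag{2.7}
$$

In the noisy case, split the previous window into disjoint runs of $2l$ observations, with $l=\lceil m^{1/4}\rceil$. In each run, subtract the sum of the first $l$ values of $Y_2$ from the sum of the last $l$, and divide by $\sqrt{2l}$. Let $\hat\Omega$ be the average outer product of these contrasts. We define $\hat\Theta_T$ as the projection of these estimates onto $\mathcal K$, or as $\theta_*$ if $\hat\Gamma_{11}=0$.

Third, we combine the block estimates. Let $\hat\ell_T$ be the last coordinate of $\hat\Theta_T$, and put $G=(\delta/h)\Pi(\hat\Theta_T)J(\hat\Theta_T)$. Start from $\hat\phi_T=\hat\beta_{T-\delta}(\theta_*)$ and, within the window, update by

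$$
\hat\phi_{s+\delta}=\hat\phi_s+G\{\hat\beta_s(\hat\Theta_T)-\hat\phi_s\}+\hat\ell_T(X_{1,s+\delta}-X_{1,s}). \tag{2.8}
$$

The ratio is held constant on each block, and it is zero on the first window. The procedure uses only the data and the bound $L$.

The next theorem bounds the market variance left in the hedged portfolio.

**Theorem 1.** Uniformly over all models satisfying Assumptions 1 and 2 and all unit vectors $w$, as $m\to\infty$,

$$
\limsup_{n\to\infty}\frac1n\,\mathbb E\int_0^n\sigma_t^2\Big[\{w^\top(\beta_t-\hat\phi_t)\}^2-h\,w^\top\Pi_tw\Big]dt\le o(h).
$$

Proposition 1 below shows that neither the order $h$ nor the matrix $\Pi_t$ can be improved.

## 3 Identification analysis of alphas

### 3.1 Regular diffusion models

We compute the identified set at the following data-generating processes. The rival models are not restricted to this family.

**Definition 1.** A model (2.1)–(2.4) is *regular* if it satisfies the following conditions.

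(a) There is a finite-dimensional stationary diffusion
$$dU_t=f_0(U_t)dt+f_1(U_t)dB_t+f_2(U_t)dB_t^*$$
with Lipschitz coefficients, bounded $f_1$ and $f_2$, and $\mathbb E|U_0|^2<\infty$, where $B^*$ is a Brownian motion. We have $\mu_t=\mu(U_t)$ and $\Theta_t=\Theta(U_t)$ for bounded Lipschitz functions, and $\Theta(\cdot)$ takes values in $\mathcal K$ for some $L$.

(b) We have $\alpha_t=\alpha_0$ and $b_t=\varkappa(\beta^*-\beta_t)$ with $\varkappa>0$. The initial beta is $N(\beta^*,\Sigma_0)$ with $\Sigma_0\succ0$.

(c) In the noisy case, $\epsilon_i=0$ for $i\le0$, and for $i\ge1$,
$$
\epsilon_i=\sum_{j=1}^p\Phi_j\epsilon_{i-j}+\Phi_*\Omega_{t_i}^{1/2}\chi_i,\qquad \Phi_*=I-\sum_{j=1}^p\Phi_j . \tag{3.1}
$$
The $\chi_i$ are i.i.d. $N(0,I_d)$, and $\det(I-\sum_j\Phi_jz^j)\ne0$ for $|z|\le1$.

(d) The objects $U_0,\beta_0,B,B^*,W,Z$, and $(\chi_i)$ are independent. They generate the filtration, with $\chi_i$ revealed at time $t_i$.

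The vector $\alpha_0$ may depend on $m$ as long as it stays bounded. The other parameters are fixed.

**Remark 2.** Regular models allow stochastic volatility, leverage in both volatility and beta, and autocorrelated noise with a state-dependent scale. For large $L$, they satisfy Assumptions 1 and 2, with $\eta_i=\Omega_{t_i}^{1/2}\chi_i$ and

$$
\zeta_i=\Phi_*^{-1}\sum_{j=1}^p\Phi_j(\epsilon_i+\dots+\epsilon_{i-j+1}). \tag{3.2}
$$

### 3.2 Observationally equivalent models

Two models are *observationally equivalent* if they give the same law to the entire sequence $(Y_{1,i},Y_{2,i})_{i\ge0}$. For a function $v$, let $\|v\|_{BL}$ be the sum of its supremum norm and its Lipschitz constant.

**Theorem 2.** Let $\mathbb P$ be a regular model and let $m$ be sufficiently large. Let $v$ be a bounded Lipschitz $\mathbb R^d$-valued function of $U$ with $vv^\top\prec\sigma^2\Lambda$ everywhere. Then there is an observationally equivalent model $\mathbb P'$ of the form (2.1)–(2.4) with the following properties.

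(a) It carries a process $U$ with the same one-time marginals as under $\mathbb P$. The coefficients $\sigma,Q,\Omega$ are the same functions of $U_t$, and in the noisy case the noise obeys (3.1).

(b) With the functions on the right evaluated at $U_t$,
$$
\alpha_t=\alpha_0+v,\qquad \ell_t=\ell+\frac{v}{\sigma^2},\qquad \Lambda_t=\Lambda-\frac{vv^\top}{\sigma^2},\qquad \mu_t=\mu-\lambda_t. \tag{3.3}
$$

(c) The process $\lambda$ satisfies $\mathbb E'\lambda_t=0$, $\|\lambda_t\|_8\le Ch^{-1/2}\|v\|_{BL}$, and
$$
\mathbb E'\lambda_t^2\le h^{-1}\Big\{\mathbb E\big[v(U_0)^\top\Pi_0^{-1}v(U_0)\big]+o(1)\|v\|_{BL}^2\Big\}, \tag{3.4}
$$
where $C$ and the $o(1)$ term do not depend on $t$ or $v$.

The equivalence is exact. Only the bound (3.4) is asymptotic.

The mechanism is easiest to see with constant coefficients and $\ell=0$. An index shock moves prices along the vector field $\mathcal D=\partial_{x_1}+\beta^\top\nabla_{x_2}$. A beta shock in direction $v$ acts as $\partial_v=v^\top\nabla_\beta$. These two fields do not commute:

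$$
\partial_v\mathcal D=\mathcal D\partial_v+v^\top\nabla_{x_2}.
$$

Adding $\partial_v\mathcal D$ to the generator therefore adds both a covariation between beta and the index and an alpha equal to $v$. Because beta is unobserved, the derivative $\partial_v$ can be integrated by parts. The whole term then acts on the law like a drift along $\mathcal D$, which a change in the premium cancels. The cost is a Fisher information about the current beta.

**Remark 3.** Suppose that $\ell=0$, $\Lambda$ is constant, and $\beta_0$ has the stationary law. Then beta is the same Ornstein–Uhlenbeck process under $\mathbb P$ and $\mathbb P'$. In both models, its daily integrals follow the same ARMA(1,1) process, the order selected empirically by Oh, Kim, and Wang (2023). Exact knowledge of the beta dynamics would not separate the two alphas.

### 3.3 Asymptotic theory for the identified set

Theorem 2 shows that the range of compatible alphas depends on how much the premium may vary. We restrict only its irregular part.

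**Assumption 3.** We have $\mu_t=\bar\mu_t+\tilde\mu_t$, where $\bar\mu$ is adapted, $\|\bar\mu_t-\bar\mu_s\|_2\le L|t-s|^\gamma$ for $|t-s|\le1$, and $\|\tilde\mu_t\|_2\le S$ for all $t$.

Let $\mathcal P_m$ contain all models, on any filtered probability space, that satisfy (2.1)–(2.4) and Assumptions 1–3. Given $\mathbb P$, consider the members $\mathbb P'$ of $\mathcal P_m$ that are observationally equivalent to it.

- The set $\mathcal I_m$ consists of all limit points, as $n\to\infty$, of their mean alphas $n^{-1}\mathbb E'\int_0^n\alpha_t\,dt$.
- The set $\mathcal I_m^c$ consists of the alphas of those members whose alpha is a nonrandom constant.

For $A\succ0$, let $\mathcal E(A)=\{v:v^\top A^{-1}v\le1\}$. For a regular model, define the arithmetic and harmonic means

$$
\Pi_A=\mathbb E\,\Pi_0,\qquad \Pi_H=(\mathbb E\,\Pi_0^{-1})^{-1}.
$$

Our main result determines both sets.

**Theorem 3.** Let $\mathbb P$ be a regular model, and let $S>0$ and $\gamma\in(0,1/2]$. There is $L_0$ such that, for every $L\ge L_0$, every $\varepsilon\in(0,1)$, and all sufficiently large $m$,

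$$
(1-\varepsilon)\,S\sqrt h\;\mathcal E(\Pi_A)\ \subset\ \mathcal I_m-\alpha_0\ \subset\ (1+\varepsilon)\,S\sqrt h\;\mathcal E(\Pi_A), \tag{3.5}
$$
$$
(1-\varepsilon)\,S\sqrt h\;\mathcal E(\Pi_H)\ \subset\ \mathcal I_m^c-\alpha_0\ \subset\ (1+\varepsilon)\,S\sqrt h\;\mathcal E(\Pi_H). \tag{3.6}
$$

The radius $\sqrt h$ is $m^{-1/8}$ in the noisy case and $m^{-1/4}$ in the noise-free case. The limiting sets do not depend on $L$ or $\gamma$. To first order, the mean alpha of a portfolio $w$ is identified up to

$$
\pm\,S\,(h\,w^\top\Pi_Aw)^{1/2}.
$$

This is $S$ times the root mean square error of the best real-time estimate of the portfolio's beta. The calculation behind Theorem 2 also shows that the hedge of Section 2 is optimal.

**Proposition 1.** In a regular model, uniformly over $t>0$, unit vectors $w$, and all functions $\phi_t$ of the observations up to time $t$,

$$
\mathbb E\big[\sigma_t^2\{w^\top(\beta_t-\phi_t)\}^2\big]\ge h\big\{\mathbb E[\sigma_0^2\,w^\top\Pi_0w]-o(1)\big\}.
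$$

In the noisy case, the premium of the rival model depends on past noisy prices. Excluding this feedback makes the set smaller but does not restore identification.

**Corollary 1.** Let $\mathbb P$ be a regular model in the noisy case with constant $\Omega$. Restrict $\mathcal P_m$ to models whose noise is independent of $(X_1,X_2)$ and has the same law as under $\mathbb P$. Then Theorem 3 holds with $h=m^{-1/2}$ and $\Pi_t=(\Lambda_t\#Q_t)/\sigma_t$.

### 3.4 Hypothesis tests

Consider the null hypothesis that the model belongs to $\mathcal P_m$ and has $\alpha\equiv0$. It is compatible with the data exactly when $0\in\mathcal I_m^c$. This leads to the quantity

$$
\mathcal T_m=h^{-1}\,\alpha_0^\top\,\mathbb E[\Pi_0^{-1}]\,\alpha_0 .
$$

**Corollary 2.** Under the conditions of Theorem 3, the following statements hold for all sufficiently large $m$.

(a) If $\mathcal T_m\le(1-\varepsilon)^2S^2$, then, for every number of days, every test of the null with level $a$ rejects with probability at most $a$ under $\mathbb P$.

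(b) If $\mathcal T_m>(1+\varepsilon)^2S^2$, then no model in the null is observationally equivalent to $\mathbb P$.

The quantity $\mathcal T_m$ resembles the quadratic form in the test of Gibbons, Ross, and Shanken (1989), with the covariance of the beta error in place of the residual covariance. Unlike the critical region of that test, the threshold does not move with the length of the sample.

## 4 A numerical illustration

This section evaluates the first-order formula at hypothetical values. It is not a simulation or an empirical estimate.

Take one stock with constant coefficients $Q=q^2$, $\Lambda=\nu^2$, and $\Omega=\omega^2$. In the noisy case, the identified interval has half-width

$$
S\,(\nu/\sigma)^{1/2}(2q\omega)^{1/4}\,m^{-1/8}.
$$

For daily values $\sigma=0.01$, $q=0.015$, and $\nu=0.3$, with $\omega=0.0005$ and $m=23400$, this is about $0.097\,S$. If $S$ is ten percent on an annual basis, alpha is identified only up to about one percentage point a year in each direction. Halving this width takes 256 times as many intraday observations. Under Corollary 1, the half-width is about $0.054\,S$.

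Now take $d$ such stocks, with uncorrelated residuals and noises, and with beta shocks of common correlation $\rho\in[0,1)$. For the equally weighted portfolio, the half-width is multiplied by $(1-\rho+\rho d)^{1/4}d^{-1/2}$. For $d=50$ and $\rho=0.5$, this factor is about $0.32$.

## 5 Conclusion

At regular diffusion models, high-frequency prices identify alphas only up to a set that no length of sample can reduce. We determined that set to first order. The same matrix governs the set and the least market exposure of a feasible hedge, and a data-driven hedge attains that exposure.

The constants are proved for one noise-free index, a fixed number of stocks, and continuous prices. Adding independent noise to the index preserves the equivalences of Theorem 2, but we have not determined the sharp set in that case. When $S=0$, our proof shows only that the radius is $o(\sqrt h)$.

# Appendix

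## A Proofs of the theorems

This section states five lemmas and derives the results from them. The lemmas are proved in Appendix B.

Constants $c,C>0$ and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in time and over the models under consideration. We write $K=\delta/h^2$. As $m\to\infty$,

$$
\delta\sim h/\log m,\qquad K^{-1}\sim h\log m,\qquad K\delta\to0,\qquad \varsigma\sim h^{1/2},\qquad \tau\sim h^{1/4}.
$$

On $\mathcal K$, the maps $J$ and $\Pi$ are Lipschitz, with eigenvalues bounded away from zero and infinity. The matrix $\Pi J$ is similar to $\Pi^{1/2}J\Pi^{1/2}$. Hence, for $u\ge0$, $j\ge0$, and large $m$,

$$
|e^{-u\Pi J}|\le Ce^{-cu},\qquad |(I-G)^j|\le Ce^{-cj\delta/h}. \tag{A.1}
$$

### A.1 Proof of Theorem 1

For $1\le j\le k$, let $\nabla_j$ be the $j\times(j-1)$ matrix that maps $(D_1,\dots,D_{j-1})$ to $(D_i-D_{i-1})_{i\le j}$, where $D_0=D_j=0$. Put

$$
\mathsf V_j=m^{-1}I_j\otimes Q+\nabla_j\nabla_j^\top\otimes\Omega .
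$$

**Lemma 1.** Uniformly in $\theta\in\mathcal K$ and $j\le k$,
$$
\sigma^2m^{-1}\operatorname{tr}_*\mathsf V^{-1}=KJ(\theta)+O(1),\qquad 
\sigma^2m^{-1}\operatorname{tr}_*\mathsf V_j^{-1}=(j/k)KJ(\theta)+O(1).
$$

Lemmas 2–4 hold under Assumptions 1 and 2.

**Lemma 2.** Let $s$ be the start of a block, let $\theta\in\mathcal K$ be $\mathcal F_s$-measurable, and put $\varpi=\sup_{s\le t\le s+\delta}|\Theta_t-\theta|$. Then
$$\hat\beta_s(\theta)-\beta_s=M_s+M_s'+\rho_s,$$
where $M_s$ and $M_s'$ are $\mathcal F_{s+\delta}$-measurable and have mean zero given $\mathcal F_s$. Moreover,
$$
\mathbb E[M_sM_s^\top\mid\mathcal F_s]\preceq(1+o(1))\{KJ(\theta)\}^{-1},\qquad 
\mathbb E[M_s(Z_{s+\delta}-Z_s)^\top\mid\mathcal F_s]=0,
$$
$$
\|M_s\|_4\le CK^{-1/2},\qquad \|M_s'\|_2\le CK^{-1/2}(\mathbb E\varpi)^{1/4},\qquad \|\rho_s\|_2=o(\sqrt h).
$$

**Lemma 3.** For every window start $T\ge\tau$, we have $\mathbb E\sup_{T\le t\le T+\tau}|\hat\Theta_T-\Theta_t|=o(1)$.

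**Lemma 4.** Let $T\ge\tau$ be a window start and $\hat\Pi_T=\Pi(\hat\Theta_T)$. For $T\le t<T+\tau$, we have $\beta_t-\hat\phi_t=e_t+e_t'$, where
$$
\mathbb E[e_t\mid\mathcal F_T]=0,\qquad \mathbb E[e_te_t^\top\mid\mathcal F_T]\preceq(1+o(1))h\hat\Pi_T,
$$
$$
\|e_t\|_4\le C\sqrt h,\qquad \int_T^{T+\tau}\|e_t'\|_2^2\,dt=o(h\tau).
$$

**Proof of Theorem 1.** By Lemma 4,
$$
\mathbb E[\sigma_t^2(w^\top e_t)^2]\le \mathbb E[\sigma_T^2(w^\top e_t)^2]+\|\sigma_t^2-\sigma_T^2\|_2\|e_t\|_4^2\le h\,\mathbb E[\sigma_T^2w^\top\hat\Pi_Tw]+o(h).
$$
By Lemma 3 and Assumption 2(a), the right side equals $h\,\mathbb E[\sigma_t^2w^\top\Pi_tw]+o(h)$. By the Cauchy–Schwarz inequality, the terms involving $e_t'$ contribute $o(h\tau)$ to the integral over a window. We sum over the windows. The first window and the last incomplete one do not affect the limit in $n$. $\blacksquare$

### A.2 Proofs of Theorem 2 and Proposition 1

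In a regular model, let $\mathcal H=\sigma(U_0,B,B^*)$. The paths of $U$, $\Theta$, and $X_1$ are $\mathcal H$-measurable. For $t_i\le t<t_{i+1}$, define the state

$$
\mathsf S_t=\big(U_t,X_{1,t},X_{2,t},\beta_t;\ (Y_{1,j},Y_{2,j})_{j\le i},\ \epsilon_{i-p+1},\dots,\epsilon_i\big).
$$

The coordinates after the semicolon are constant between observation times. In the noise-free case, we take $p=0$.

**Lemma 5.** In a regular model, for each $t>0$ there is a random vector $\Xi_t\in\mathbb R^d$ with the following properties.

(a) Given $\mathcal H$, the pair $(\Xi_t,\mathsf S_t)$ is Gaussian, $\Xi_t$ has mean zero, $\operatorname{cov}(\beta_t,\Xi_t\mid\mathcal H)=I_d$, and $\Xi_t$ is uncorrelated with all other coordinates of $\mathsf S_t$.

(b) We have $\|\Xi_t\|_8\le Ch^{-1/2}$, and for every bounded Lipschitz $v$,
$$
\mathbb E\{v(U_t)^\top\Xi_t\}^2\le h^{-1}\Big\{\mathbb E\big[v(U_0)^\top\Pi_0^{-1}v(U_0)\big]+o(1)\|v\|_{BL}^2\Big\}.
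$$

We also use the following result of Trevisan (2016, Theorem 2.5 and Proposition 2.8 in the arXiv version).

**Superposition principle.** Let $\mathcal L=\frac12\mathsf a:\nabla^2+\mathsf b\cdot\nabla$ have Borel coefficients on a compact time interval times a Euclidean space, with $\mathsf a\succeq0$. Let $(\nu_t)$ be a weakly continuous family of probability measures such that $\iint(|\mathsf a|+|\mathsf b|)\,d\nu_t\,dt<\infty$ and
$$
\iint(\partial_tf+\mathcal Lf)\,d\nu_t\,dt=0
$$
for every $C^{1,2}$ function $f$ with compact support in the interior. Then the martingale problem for $\mathcal L$ has a solution with continuous paths and marginals $\nu_t$. Almost all of its conditional laws given the initial point also solve that martingale problem.

**Proof of Theorem 2.**

*Step 1: integration by parts.* Fix $i$, and let $\nu_t$ be the law of $\mathsf S_t$ for $t\in[t_i,t_{i+1}]$, using the left limit at $t_{i+1}$. Put $\partial_v=v(U)^\top\nabla_\beta$. Let $g$ be a bounded, compactly supported Borel function of the state. Suppose that it is continuously differentiable, with bounded derivatives, in the coordinates that are not $\mathcal H$-measurable. Gaussian integration by parts given $\mathcal H$ and Lemma 5(a) yield

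$$
\mathbb E[\partial_vg(\mathsf S_t)]=\mathbb E[v(U_t)^\top\Xi_t\,g(\mathsf S_t)]. \tag{A.2}
$$

For smooth $g$, the left side is continuous in $t$. By a monotone class argument, the right side is measurable in $t$ for every bounded Borel $g$. The Radon–Nikodym theorem on time and state then gives a Borel function $\lambda$ such that, for almost every $t$,

$$
\lambda(t,\mathsf S_t)=\mathbb E[v(U_t)^\top\Xi_t\mid\mathsf S_t].
$$

We set $\lambda(t,\cdot)=0$ at the exceptional times.

*Step 2: a second generator with the same marginals.* In the coordinates $(U,x_1,x_2,\beta)$, let

$$
\mathbf d=(f_1/\sigma,\ 1,\ \beta,\ \ell),\qquad \mathbf v=(0,0,0,v),\qquad \mathcal D=\mathbf d\cdot\nabla .
$$

The generator $\mathcal L$ of the regular model has diffusion matrix
$$\sigma^2\mathbf d\mathbf d^\top+\operatorname{diag}(f_2f_2^\top,0,Q,\Lambda).$$
Define

$$
\mathcal L'f=\mathcal Lf+\partial_v(\mathcal Df)-\lambda\,\mathcal Df .
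$$

Applying (A.2) with $g=\mathcal Df$ gives $\int\mathcal L'f\,d\nu_t=\int\mathcal Lf\,d\nu_t$ for almost every $t$. By Itô's formula, $(\nu_t)$ solves the forward equation for $\mathcal L$. It therefore also solves the forward equation for $\mathcal L'$.

Only the third component of $\mathbf d$ depends on $\beta$, so
$$\partial_v(\mathcal Df)=\mathbf v^\top(\nabla^2f)\mathbf d+v^\top\nabla_{x_2}f.$$
Thus $\mathcal L'$ adds $\mathbf d\mathbf v^\top+\mathbf v\mathbf d^\top$ to the diffusion matrix, which becomes

$$
\sigma^2\Big(\mathbf d+\frac{\mathbf v}{\sigma^2}\Big)\Big(\mathbf d+\frac{\mathbf v}{\sigma^2}\Big)^\top+\operatorname{diag}\Big(f_2f_2^\top,\,0,\,Q,\,\Lambda-\frac{vv^\top}{\sigma^2}\Big)\succeq0. \tag{A.3}
$$

With $\mu'=\mu-\lambda$, the drifts of $U,X_1,X_2,\beta$ become, in order,

$$
f_0-\lambda f_1/\sigma,\qquad \mu',\qquad \alpha_0+v+\beta\mu',\qquad \varkappa(\beta^*-\beta)+\ell\mu'. \tag{A.4}
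$$

All these coefficients are integrable under $\nu_t\,dt$. The superposition principle gives a solution for $\mathcal L'$ on $[t_i,t_{i+1}]$ with marginals $\nu_t$.

*Step 3: concatenation.* Start with the law of $\mathsf S_0$ under $\mathbb P$. Given the past up to $t_i$, run the solution of Step 2 conditioned on its initial state. At $t_{i+1}$, draw a fresh $\chi_{i+1}$ and update the constant coordinates by (3.1) and (2.4). This is the same update as under $\mathbb P$.

By induction, the state has the same law as under $\mathbb P$ at every time. The Ionescu-Tulcea theorem defines $\mathbb P'$ on the whole time axis. Since the state contains all past observations, $\mathbb P'$ and $\mathbb P$ are observationally equivalent.

The conditional law of each segment, given the entire past, solves the martingale problem. Hence (A.3) and (A.4) are the characteristics of the process in the filtration generated by its path and the $\chi_i$. The coefficients $\sigma$, $Q$, and $\Lambda-vv^\top/\sigma^2$ are invertible. Lévy's characterization therefore gives Brownian motions for which (2.1)–(2.3) hold, with the coefficients (3.3) and

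$$
b_t=\varkappa(\beta^*-\beta_t)-v(U_t)\mu_t'/\sigma_t^2 . \tag{A.5}
$$

Finally, $\lambda_t=\lambda(t,\mathsf S_t)$ has the same law under both models. Part (c) follows from Jensen's inequality and Lemma 5. $\blacksquare$

**Proof of Proposition 1.** We use a Bayesian Cramér–Rao argument in the spirit of Bobrovsky and Zakai (1976). We may assume that $w^\top\phi_t\in L^2$. Let $v(U_t)=\sigma_t\Pi_tw$. By Lemma 5(a), $\Xi_t$ is independent of the observations up to time $t$ given $\mathcal H$. Therefore

$$
\mathbb E\big[\sigma_tw^\top(\beta_t-\phi_t)\;v(U_t)^\top\Xi_t\big]=\mathbb E[\sigma_0^2w^\top\Pi_0w].
$$

By Lemma 5(b), $\mathbb E\{v(U_t)^\top\Xi_t\}^2\le h^{-1}\{\mathbb E[\sigma_0^2w^\top\Pi_0w]+o(1)\}$. The Cauchy–Schwarz inequality gives the result. $\blacksquare$

### A.3 Proofs of Theorem 3 and its corollaries

**Proof of Theorem 3.**

*Inner inclusions.* Let $v_0$ belong to the set on the left of (3.5), and choose
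$$v(U)=\Pi(\Theta(U))\Pi_A^{-1}v_0.$$
Then $\mathbb Ev=v_0$ and
$$\mathbb E[v^\top\Pi_0^{-1}v]=v_0^\top\Pi_A^{-1}v_0\le(1-\varepsilon)^2S^2h.$$
For $v_0$ in the set on the left of (3.6), choose $v\equiv v_0$. The same bound then holds with $\Pi_H$ in place of $\Pi_A$. In both cases $\|v\|_{BL}\le C\sqrt h$, so Theorem 2 applies for large $m$. It gives an equivalent model with $\mathbb E'\alpha_t=\alpha_0+v_0$, whose alpha is constant in the second case.

We check that this model belongs to $\mathcal P_m$.

- By Theorem 2(c), $\|\lambda_t\|_8\le C$, and $\|\lambda_t\|_2\le S$ for large $m$.
- By (3.2), $\zeta_i$ is a function of the state, as is $\beta_t$. Their moments are therefore unchanged. With (3.1), (3.3), and (A.5), this gives Assumptions 1 and 2(b).
- By (A.3) and (A.4), $U$ has a bounded diffusion matrix and a drift bounded in $L^2$. Hence $\|\sup_{t\le s\le t+u}|U_s-U_t|\|_2\le C\sqrt u$ for $u\le1$.
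- The new $\Theta_t$ is a Lipschitz function of $U_t$ and differs from the old function by $O(\sqrt h)$. This gives Assumption 2(a). Assumption 3 holds with $\bar\mu_t=\mu(U_t)$ and $\tilde\mu_t=-\lambda_t$.

These constants depend only on $\mathbb P$ and $S$, and they determine $L_0$.

*Outer inclusions.* Consider any model in $\mathcal P_m$ with $\|\tilde\mu_t\|_2\le S'$, where $S'\le S$. Let $T\ge\tau$ be a window start, and let $w$ be a function of the data up to $T$ with $|w|\le C$. Define the statistic

$$
R_T=w^\top\Big(\bar Y_{T+\tau}-\bar Y_T-\int_T^{T+\tau}\hat\phi_t\,dX_{1,t}\Big).
$$

For $s\in\{T,T+\tau\}$, we have $\mathbb E[w^\top(\bar Y_s-X_{2,s})]=O(\delta)$. Indeed, the martingale terms have mean zero, the drift contributes $O(\delta)$, and in the noisy case the $\zeta$ terms telescope to $O(1/k)=O(\delta)$. Therefore

$$
\mathbb ER_T=\mathbb E\int_T^{T+\tau}w^\top\alpha_t\,dt+\mathbb E\int_T^{T+\tau}w^\top(e_t+e_t')\mu_t\,dt+O(\delta).
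$$

Write $\mu_t=\bar\mu_T+(\bar\mu_t-\bar\mu_T)+\tilde\mu_t$. Lemma 4 gives $\mathbb E[w^\top e_t\bar\mu_T]=0$. It also shows that the terms involving $e_t'$ or $\bar\mu_t-\bar\mu_T$ contribute $o(\tau\sqrt h)$. We bound the remaining term by the Cauchy–Schwarz inequality. Since $\delta=o(\tau\sqrt h)$,

$$
\Big|\mathbb ER_T-\mathbb E\int_T^{T+\tau}w^\top\alpha_t\,dt\Big|\le\tau\sqrt h\,\big\{S'(\mathbb E\,w^\top\hat\Pi_Tw)^{1/2}+o(1)\big\}. \tag{A.6}
$$

Let $\mathbb P'\in\mathcal P_m$ be equivalent to $\mathbb P$. Then $(R_T,w,\hat\Pi_T)$ has the same law under both models. Apply (A.6) to $\mathbb P$ with $S'=0$ and to $\mathbb P'$ with $S'=S$. Subtracting gives

$$
\Big|\frac1\tau\,\mathbb E'\int_T^{T+\tau}w^\top(\alpha_t-\alpha_0)\,dt\Big|\le\sqrt h\,\big\{S(\mathbb E\,w^\top\hat\Pi_Tw)^{1/2}+o(1)\big\}. \tag{A.7}
$$

By Lemma 3 and stationarity, $\mathbb E\hat\Pi_T=\Pi_A+o(1)$ and $\mathbb E\hat\Pi_T^{-1}=\Pi_H^{-1}+o(1)$.

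Suppose that $\alpha_0+v_0\in\mathcal I_m$ with $v_0\ne0$. Take $w=\Pi_A^{-1}v_0/|v_0|$ in (A.7) and average over the windows. This yields
$$(v_0^\top\Pi_A^{-1}v_0)^{1/2}\le\sqrt h\,(S+o(1)).$$

If instead $\alpha_t\equiv\alpha_0+v_0$, take $w=\hat\Pi_T^{-1}v_0/|v_0|$. Then (A.7) yields
$$(v_0^\top\mathbb E[\hat\Pi_T^{-1}]v_0)^{1/2}\le\sqrt h\,(S+o(1)).$$
These are the two outer inclusions. $\blacksquare$

**Proof of Corollary 1.** With constant $\Omega$, the noise is a Gaussian process independent of $(X_1,X_2)$. Its finite-dimensional characteristic functions have no zeros. Hence a model in the restricted class is equivalent to $\mathbb P$ exactly when the two laws of $(X_{1,t_i},X_{2,t_i})_{i\ge0}$ agree.

Removing the noise from such a rival gives a rival in the noise-free case. Conversely, adding independent noise of the given law to a noise-free rival gives a rival in the restricted class. For large $L$, the identified sets therefore coincide with the noise-free ones, and Theorem 3 applies. $\blacksquare$

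**Proof of Corollary 2.** By (3.6), we have $0\in\mathcal I_m^c$ in case (a) and $0\notin\mathcal I_m^c$ in case (b). In case (a), every test has the same rejection probability under $\mathbb P$ as under some model in the null. $\blacksquare$

## B Details of proofs

### B.1 Proof of Lemma 1

The eigenvalues of $\mathsf T$ are $4\sin^2\{\pi a/(2k+2)\}$ for $1\le a\le k$. Those of $\nabla_j\nabla_j^\top$ are $4\sin^2\{\pi a/(2j)\}$ for $0\le a<j$. Hence $m^{-1}\operatorname{tr}_*\mathsf V^{-1}$ and $m^{-1}\operatorname{tr}_*\mathsf V_j^{-1}$ are sums, over the corresponding angles $z$, of

$$
F(z)=(Q+4m\sin^2z\;\Omega)^{-1}.
$$

On $[0,\pi/2]$, the function $F$ decreases in the matrix order and is bounded by $Q^{-1}$. The two sums are therefore $k\bar F+O(1)$ and $j\bar F+O(1)$, where $\bar F$ is the average of $F$ on this interval. Diagonalizing $Q^{-1/2}\Omega Q^{-1/2}$ gives

$$
\bar F=\{Q\#(Q+4m\Omega)\}^{-1}.
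$$

In the noise-free case, $\bar F=Q^{-1}$ and $K=k$. In the noisy case, $\bar F=(2\sqrt m)^{-1}\{(Q\#\Omega)^{-1}+O(1/m)\}$ and $K=k/\sqrt m$. $\blacksquare$

### B.2 Proof of Lemma 2

Number the observation times in the block $0,\dots,k$, and let $I_i$ be the $i$th interval. Coefficients without a time index are coordinates of $\theta$. Write $|g|_*^2=g^\top\mathsf V^{-1}g$. By the definition of $\mathsf V$ and Lemma 1,

$$
\mathsf V^{-1}\preceq LmI,\qquad \operatorname{tr}\mathsf V^{-1}\le CmK,\qquad |\mathsf V^{-1}|^2\le Cm^2K. \tag{B.1}
$$

We use two martingale inequalities, conditionally on $\mathcal F_s$. For $r\ge2$ and martingale differences in a Euclidean space, Burkholder's inequality gives $\|\sum_ad_a\|_r^2\le C_r\sum_a\|d_a\|_r^2$, with $C_r$ independent of the dimension. Applying it twice to real martingale differences gives

$$
\Big\|\sum_{a\ne a'}A_{aa'}d_ad'_{a'}\Big\|_r\le C_r|A|\,\max_a\|d_a\|_{2r}\,\max_a\|d_a'\|_{2r}. \tag{B.2}
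$$

For increments of continuous martingales, the diagonal sum obeys the same bound once the quadratic covariations are subtracted. The filtration used here alternates between $\mathcal F_{t_i-}$ and $\mathcal F_{t_i}$.

*Step 1: the denominator.* Split $x=x^0+x^1$ into its martingale and drift parts, and define $\mathsf X^0$ and $\mathsf X^1$ accordingly. We have $m|x^1|^2\le\int_s^{s+\delta}\mu_t^2dt$. Thus the $|\cdot|_*$ norm of each column of $\mathsf X^1$ is $O(\sqrt\delta)$ in $L^8$. Put

$$
\bar H=\sum_i(\mathsf V^{-1})_{ii}\int_{I_i}\sigma_t^2\,dt\ \succeq\ (Lm)^{-1}\operatorname{tr}_*\mathsf V^{-1}.
$$

Inequalities (B.1) and (B.2) control the martingale part of $H$, and the Cauchy–Schwarz inequality controls the terms involving $\mathsf X^1$. Together they give $\|H-\bar H\|_4\le C\sqrt K$. By Lemma 1 and Assumption 2(a),

$$
\mathbb P(\mathcal A^c)\le CK^{-2},\qquad H\succeq cKI\ \text{ on }\mathcal A,\qquad 
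\Big\|\frac HK-\frac{\sigma_s^2}{\sigma^2}J\Big\|_4\le C(K^{-1/2}+\delta^{\gamma/4}). \tag{B.3}
$$

*Step 2: the negligible terms.* Write $y=\mathsf X\beta_s+r+g+g'$, where

$$
r_i=\int_{I_i}Q_t^{1/2}dW_t+\eta_i-\eta_{i-1}\mathbf 1_{\{i>1\}},\qquad 
g_i=\int_{I_i}\alpha_t\,dt+\int_{I_i}(\beta_t-\beta_s)\,dX_{1,t},
$$
$$
g'=(\mathsf T\otimes I)z-\mathbf e_1\otimes(\zeta_0+\epsilon_0)-\mathbf e_k\otimes\zeta_k .
$$

Here $z$ stacks $\zeta_0,\dots,\zeta_{k-1}$, and the $\mathbf e_i$ are coordinate vectors. All noise terms are absent in the noise-free case.

Since $\|\sup_{s\le t\le s+\delta}|\beta_t-\beta_s|\|_8\le C\sqrt\delta$, Itô's isometry and (B.1) give $\mathbb E|g|_*^2\le CK\delta$. On $\mathcal A$, we have $|H^{-1}\mathsf X^\top\mathsf V^{-1}g|\le CK^{-1/2}|g|_*$. Thus $g$ contributes $O(\sqrt\delta)$ in $L^2$ to the estimator.

For $g'$, the definition of $\mathsf V$ gives

$$
\mathsf X^\top\mathsf V^{-1}(\mathsf T\otimes I)z=\Omega^{-1}\sum_ix_i\zeta_{i-1}-m^{-1}\mathsf X^\top\mathsf V^{-1}(I\otimes Q\Omega^{-1})z .
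$$

The first term is $O(\sqrt\delta)$ in $L^2$, because $\zeta_{i-1}$ is known at the start of $I_i$. The second is at most $Cm^{-1/2}|H|^{1/2}|z|$, which is $O(\sqrt{K\delta})$ in $L^2$.

For the boundary terms, note that $(\mathsf V^{-1})_{11}\preceq(\mathsf T^{-1})_{11}\Omega^{-1}\preceq LI$, and so $(\mathsf V^{-2})_{11}\preceq L^2mI$. Burkholder's inequality for $\mathsf X^0$ and the Cauchy–Schwarz inequality for $\mathsf X^1$ give $\|\mathsf X^\top\mathsf V^{-1}(\mathbf e_1\otimes I)\|_4\le C$. The same holds for $\mathbf e_k$. Hence $\|\mathsf X^\top\mathsf V^{-1}g'\|_2\le C$.

Next, write $r=\mathsf R\tilde r$, where $\tilde r$ stacks the martingale differences

$$
\sqrt m\,Q^{-1/2}\int_{I_i}Q_t^{1/2}dW_t\qquad\text{and}\qquad \Omega^{-1/2}\eta_i,\qquad 1\le i\le k .
$$

They have bounded conditional eighth moments. The $\mathcal F_s$-measurable matrix $\mathsf R$ satisfies $\mathsf R\mathsf R^\top=\mathsf V-\mathbf e_1\mathbf e_1^\top\otimes\Omega\preceq\mathsf V$. Therefore $|\mathsf V^{-1}\mathsf R|^2\le CmK$, and $\|\mathsf V^{-1}r\|_4\le C\sqrt{mK}$. It follows that $\|\mathsf X^{1\top}\mathsf V^{-1}r\|_2\le C\sqrt{K\delta}$.

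*Step 3: the main term.* Let $\xi=\mathsf X^{0\top}\mathsf V^{-1}\mathsf R\tilde r$. Since $B$ and $W$ are orthogonal, $\mathbb E[\xi\mid\mathcal F_s]=0$. By (B.2), $\|\xi\|_4\le C\sqrt K$. Steps 1 and 2 now show that

$$
\hat\beta_s(\theta)-\beta_s=\frac{\sigma^2}{\sigma_s^2}(KJ)^{-1}\xi+\rho_s,
$$
$$
\|\rho_s\|_2\le C\big(\sqrt\delta+K^{-3/4}+K^{-1/2}\delta^{\gamma/4}\big)=o(\sqrt h).
$$

The term $K^{-3/4}$ covers $\|\beta_s\mathbf 1_{\mathcal A^c}\|_2$ and all terms of order $1/K$.

Let $\Delta_i$ denote the increment over $I_i$. Obtain $\xi^\circ$ from $\xi$ by replacing $x_i^0$ with $\sigma\Delta_iB$ and the entries of $\tilde r$ with $\sqrt m\,\Delta_iW$ and $\Omega_{t_i}^{-1/2}\eta_i$. Set

$$
M_s=(KJ)^{-1}\xi^\circ,\qquad M_s'=\frac{\sigma^2}{\sigma_s^2}(KJ)^{-1}\xi-M_s .
$$

By (B.2), $\|M_s\|_4\le CK^{-1/2}$ and $\mathbb E[|M_s'|^2\mid\mathcal F_s]\le CK^{-1}\mathbb E[\varpi^4\mid\mathcal F_s]^{1/2}$. Since $\varpi$ is bounded, the stated bound on $M_s'$ follows.

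It remains to compute second moments. The entries of $\xi^\circ\xi^{\circ\top}$ and $\xi^\circ(Z_{s+\delta}-Z_s)^\top$ are polynomials in the Brownian increments and the variables $\Omega_{t_i}^{-1/2}\eta_i$. They have degree at most two in the latter, which have conditional mean zero and conditional covariance $I$. Integrating out the variables in reverse time order therefore gives the same expectations as for independent Gaussian variables. The covariance with the increment of $Z$ is thus zero, and

$$
\mathbb E[\xi^\circ\xi^{\circ\top}\mid\mathcal F_s]=\frac{\sigma^2}{m}\operatorname{tr}_*(\mathsf V^{-1}\mathsf R\mathsf R^\top\mathsf V^{-1})\preceq\frac{\sigma^2}{m}\operatorname{tr}_*\mathsf V^{-1}.
$$

Lemma 1 completes the proof. $\blacksquare$

### B.3 Proof of Lemma 3

Let $A_t=(X_{1,t},X_{2,t},\beta_t)$, and let $\Gamma_t$ be its spot covariance. Lemma 2 and Assumptions 1 and 2 give
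$$\|\tilde A_s-A_s\|_2\le C(h\log m)^{1/2}=o(\sqrt\varsigma).$$

Freeze the diffusion coefficients of $A$ at time $T-\tau$. By Assumption 2, each vector $\varsigma^{-1/2}(\tilde A_{s+\varsigma}-\tilde A_s)$ is within $o(1)$ in $L^2$ of its frozen Gaussian counterpart. Given $\mathcal F_{T-\tau}$, these counterparts are i.i.d. with covariance $\Gamma_{T-\tau}$. Their number tends to infinity, so $\mathbb E|\hat\Gamma-\Gamma_{T-\tau}|=o(1)$.

In each noise contrast, the efficient price contributes $O(l/\sqrt m)$ in $L^2$, and the $\zeta$ terms contribute $O(l^{-1/2})$. The remaining term is $(2l)^{-1/2}\sum\pm\eta_i$. It has a bounded fourth moment. Its covariance given the start of the run is within $o(1)$ in $L^1$ of $\Omega_{T-\tau}$. The conditionally centered outer products are orthogonal across runs, and the number of runs tends to infinity. Hence $\mathbb E|\hat\Omega-\Omega_{T-\tau}|=o(1)$.

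The map in (2.7) sends $\Gamma_t$ to $(\sigma_t^2,Q_t,\Lambda_t,\ell_t)$ and is locally Lipschitz on $\{\Gamma_{11}>0\}$. Moreover, $\Gamma_t$ is uniformly tight and $(\Gamma_t)_{11}\ge1/L$. The estimates are therefore uniformly consistent for $\Theta_{T-\tau}$. Projection onto $\mathcal K$ does not increase the error and makes it bounded, so convergence also holds in $L^1$. Assumption 2(a) completes the proof. $\blacksquare$

### B.4 Proof of Lemma 4

Coefficients without a time index are evaluated at $\hat\Theta_T$. Let $s_j=T+j\delta$ and $\mathsf e_j=\beta_{s_j}-\hat\phi_{s_j}$. By (2.3), (2.8), and Lemma 2,

$$
\mathsf e_{j+1}=(I-G)\mathsf e_j+N_j+N_j'+\rho_j',\qquad N_j=\Lambda^{1/2}(Z_{s_{j+1}}-Z_{s_j})-GM_{s_j},
$$

where

$$
N_j'=\int_{s_j}^{s_{j+1}}(\Lambda_t^{1/2}-\Lambda^{1/2})dZ_t+\int_{s_j}^{s_{j+1}}(\ell_t-\ell)\sigma_t\,dB_t-GM_{s_j}',
$$
$$
\rho_j'=\int_{s_j}^{s_{j+1}}\{b_t+(\ell_t-\ell)\mu_t\}dt-G\rho_{s_j}.
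$$

Both $N_j$ and $N_j'$ are martingale differences. Since $|G|K^{-1/2}\le C\sqrt\delta$, Lemmas 2 and 3 give

$$
\|N_j\|_4\le C\sqrt\delta,\qquad \|N_j'\|_2=o(\sqrt\delta),\qquad \|\rho_j'\|_2=o(\delta/\sqrt h).
$$

For $s_j\le t<s_{j+1}$, define
$$e_t=\sum_{i<j}(I-G)^{j-1-i}N_i.$$
It has mean zero given $\mathcal F_T$. By (A.1) and Burkholder's inequality, $\|e_t\|_4\le C\sqrt h$.

By (2.5), $G(KJ)^{-1}G^\top=\delta\Lambda$. Lemma 2 thus gives $\mathbb E[N_jN_j^\top\mid\mathcal F_{s_j}]\preceq(2+o(1))\delta\Lambda$. Again by (2.5),

$$
h\Pi-(I-G)\,h\Pi\,(I-G)^\top=2\delta\Lambda-hG\Pi G^\top\succeq(2-o(1))\delta\Lambda .
$$

The conditional covariance of $e_t$ is therefore bounded by $1+o(1)$ times a telescoping sum, and that sum is at most $h\Pi$.

We now bound the remaining terms of $\beta_t-\hat\phi_t$. By (A.1), the accumulated $N_i'$ and the accumulated $\rho_i'$ are each $o(\sqrt h)$ in $L^2$. So is $\beta_t-\beta_{s_j}$. Finally, Lemma 2 gives $\|\mathsf e_0\|_2^2\le Ch\log m$. Hence

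$$
\delta\sum_j\|(I-G)^j\mathsf e_0\|_2^2\le Ch^2\log m=o(h\tau).\qquad\blacksquare
$$

### B.5 Proof of Lemma 5

*Step 1: reduction to a Gaussian shift.* Given $\mathcal H$, the state is affine in the standard Gaussian family

$$
\big(\Sigma_0^{-1/2}(\beta_0-\beta^*),\ Z,\ W,\ (\chi_i)\big).
$$

For $\beta$ and $\epsilon$, this follows from their linear equations. For $\int\beta\,dX_1$, it follows by solving the equation for $\beta$ and integrating by parts, using $[Z,X_1]=0$.

Consider an $\mathcal H$-measurable Cameron–Martin shift of this family. Its Wiener integral is conditionally centered Gaussian, with variance equal to the squared norm of the shift. Its conditional covariance with any affine variable is the change that the shift causes in that variable.

We construct a shift, linear in $w\in\mathbb R^d$, that adds $w$ to $\beta_t$ and leaves the rest of $\mathsf S_t$ fixed. Its Wiener integral defines $w^\top\Xi_t$, which proves (a).

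*Step 2: construction of the shift.* Let $T=(t-\tau)^+$. Coefficients without a time index are evaluated at $\Theta_T$. For $0\le s\le t$, put

$$
u_s=\frac{(s-t+\tau)^+}{\tau}\,\exp\{-(t-s)\Pi J/h\}\,w .
$$

Shift $\beta_0$ by $u_0$, and shift $Z$ at the rate $\Lambda_s^{-1/2}(\dot u_s+\varkappa u_s)$. This adds $u_s$ to $\beta_s$, and $u_t=w$. It also adds $\int_0^su\,dX_1$ to $X_{2,s}$. Let $g_i$ be the increments of this integral over the sampling intervals in $[0,t]$, including the final incomplete interval.

We cancel the effect on prices by adding a piecewise linear path $a$, with $a_0=0$, to $\int Q_s^{1/2}dW_s$, and a sequence $D_i$ to the noise.

On the final incomplete interval and the $p$ intervals before it, take $\Delta_ia=-g_i$, and take $D_i=0$ at their endpoints. Group the earlier intervals, counting backward, into runs of $k$. The earliest run may be shorter. On a run of $j$ intervals, let $g$ stack its $g_i$. Set $D=0$ at both ends, and define the stacked increments of $a$ and the interior values of $D$ by

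$$
\Delta a=-(m^{-1}I_j\otimes Q)\mathsf V_j^{-1}g,\qquad D=-(\nabla_j^\top\otimes\Omega)\mathsf V_j^{-1}g .
$$

Then $g_i+\Delta_ia+(D_i-D_{i-1})=0$ on every complete interval. Thus all observations are unchanged, and so are $X_{2,t}$ and the last $p$ noises. On each run,

$$
m\sum_i\Delta_ia^\top Q^{-1}\Delta_ia+\sum_iD_i^\top\Omega^{-1}D_i=g^\top\mathsf V_j^{-1}g. \tag{B.4}
$$

In the noise-free case, $D=0$ and all terms involving it are omitted.

These changes are produced by shifting $W$ at the rate $Q_s^{-1/2}\dot a_s$ and shifting $\chi_i$ by $\Omega_{t_i}^{-1/2}\tilde D_i$, where

$$
\tilde D_i=D_i+\Phi_*^{-1}\sum_{j=1}^p\Phi_j(D_i-D_{i-j}),
$$

with $D_i=0$ for $i\le0$. The conditional variance of $w^\top\Xi_t$ is therefore

$$
\mathcal V=u_0^\top\Sigma_0^{-1}u_0+\int_0^t|\Lambda_s^{-1/2}(\dot u_s+\varkappa u_s)|^2ds+\int_0^t|Q_s^{-1/2}\dot a_s|^2ds+\sum_{t_i\le t}|\Omega_{t_i}^{-1/2}\tilde D_i|^2 .
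$$

*Step 3: size of the shift.* Let $|w|\le1$, where $w$ may be a function of $U_T$. By (A.1),
$$|u_s|+h|\dot u_s|\le Ce^{-c(t-s)/h}.$$
For $\tilde u_s=\exp\{-(t-s)\Pi J/h\}w$, the derivative of $\tilde u_s^\top\Pi^{-1}\tilde u_s$ is $2\tilde u_s^\top J\tilde u_s/h$. Hence

$$
h^{-2}\int_0^tu_s^\top Ju_s\,ds\le\mathcal B,\qquad\text{where}\quad \mathcal B=\frac{w^\top\Pi^{-1}w}{2h}. \tag{B.5}
$$

By (2.5), $|\Lambda^{-1/2}\Pi Ju_s/h|^2=h^{-2}u_s^\top Ju_s$. Also, $\dot u+\varkappa u-\Pi Ju/h$ has $L^2(ds)$ norm $O(\sqrt h/\tau)=o(1)$. With frozen coefficients, the shift of $Z$ thus has norm at most $\sqrt{\mathcal B}+o(1)$.

The following contributions to the norm are bounded in $L^8$, uniformly in $m$ and $t$.

- The shift of $\beta_0$ is bounded.
- Each of the last $p+1$ intervals contributes at most $C|g_i|/\sqrt{\text{length}}$.
- The drift parts of the $g_i$ contribute at most $C(\int|u_s|^2\mu_s^2ds)^{1/2}$, because $\mathsf V_j^{-1}\preceq LmI$.
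- By (B.4), $\sum|\Delta_ia|^2\le C\sum|g_i|^2$. Hence $\sum|\tilde D_i-D_i|^2\le C\sum|D_i-D_{i-1}|^2\le C\sum|g_i|^2$, and the last sum is bounded in $L^4$.

Let $\varpi=\sup_{(T-\delta)^+\le s\le t}|\Theta_s-\Theta_T|$. It is bounded, and $\mathbb E\varpi=o(1)$. Let $g^0$ be the martingale part of $g$, and put
$$\mathcal V_0=\sum_{\text{runs}}g^{0\top}\mathsf V_j^{-1}g^0.$$
The triangle inequality and (B.4) give

$$
\sqrt{\mathcal V}\le(1+C\varpi)\sqrt{\mathcal B+\mathcal V_0}+\mathcal R,\qquad \|\mathcal R\|_8\le C. \tag{B.6}
$$

The function $u$ and the matrices $\mathsf V_j$ are $\mathcal F_T$-measurable, and $u$ vanishes before $T$. Thus $\mathcal V_0$ is the squared norm of the terminal value of a continuous vector martingale. Its total quadratic variation is

$$
\mathcal Q=\sum_{\text{runs}}\sum_i\int_{I_i}\sigma_s^2\,u_s^\top(\mathsf V_j^{-1})_{ii}\,u_s\,ds .
$$

On a given run, let $\mathfrak e$ be the maximum of $e^{-c(t-s)/h}$. The function $u$ varies there by at most $C\mathfrak e\delta/h$. By Lemma 1, the run contributes at most

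$$
(1+C\varpi)\Big\{h^{-2}\int_{\text{run}}u_s^\top Ju_s\,ds+C\Big(\frac{K\delta}{h}+1\Big)\mathfrak e^2\Big\}
$$

to $\mathcal Q$. The sum of $\mathfrak e^2$ over the runs is $O(h/\delta)$, and $K+h/\delta=o(1/h)$. With (B.5), we obtain

$$
\mathcal Q\le(1+C\varpi)\{\mathcal B+o(1/h)\}.
$$

It follows that $\mathbb E\mathcal V_0=\mathbb E\mathcal Q\le\mathbb E\mathcal B+o(1/h)$. The Burkholder–Davis–Gundy inequality gives $\|\mathcal V_0\|_4\le C/h$. Substituting into (B.6) and using conditional normality, we find

$$
\|\Xi_t\|_8\le Ch^{-1/2},\qquad \mathbb E(w^\top\Xi_t)^2=\mathbb E\mathcal V\le h^{-1}\{\mathbb E[w^\top\Pi_T^{-1}w]+o(1)\}.
$$

For $v\ne0$, take $w=v(U_T)/\|v\|_{BL}$ and use the stationarity of $U$. Finally,

$$
\|\{v(U_t)-v(U_T)\}^\top\Xi_t\|_2\le\|v(U_t)-v(U_T)\|_4\,\|\Xi_t\|_4=o(h^{-1/2})\|v\|_{BL}.
$$

This proves (b). $\blacksquare$
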